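# The Proximal Complexity of Monotone Mixed Variational Inequalities with a Strongly Quasiconvex Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many exact proximal steps are needed to find an $\varepsilon$-solution of a solvable mixed variational inequality on $\mathbb R^n$ governed by a known monotone Lipschitz-continuous operator and a continuous strongly quasiconvex function. In every fixed dimension $n\ge7$, when the proximal parameters may not exceed $B\in[\varepsilon,+\infty]$, this number is of order $\varepsilon^{-1}+\varepsilon^{-2}/(1+B)$. Accuracy is measured by the usual gap function for affine operators, and by a Minty type gap function in general. The lower bound holds for randomized algorithms, for problems with a unique solution, and for any ratio between the modulus of strong quasiconvexity and the Lipschitz constant. It applies, in particular, to the relaxed-inertial proximal point algorithm of Grad, Lara and Marcavillaca. The upper bounds count oracle calls, not arithmetic operations.

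**Keywords:** Mixed variational inequalities; proximal point algorithms; oracle complexity; nonconvex optimization; strong quasiconvexity

## 1 Introduction

Let $T:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz-continuous, and let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. We consider the *mixed variational inequality*

$$\text{find }\bar x\in\mathbb R^n:\quad f(\bar x,y):=\langle T(\bar x),y-\bar x\rangle+\varphi(y)-\varphi(\bar x)\ge0,\ \ \forall y\in\mathbb R^n.\tag{MVI}$$

For convex $\varphi$ with bounded domain, $O(1/\varepsilon)$ proximal steps give accuracy $\varepsilon$ (see [12]), and strong convexity leads to linear convergence (see [19]). Without convexity, solutions may fail to exist (see [8]). We ask how hard it is to find one, given that it exists, when $\varphi$ is *strongly quasiconvex* in the sense of Polyak [15].

The question arises from the work of Grad, Lara and Marcavillaca [7], who name this class of problems as an application of the relaxed-inertial iteration

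$$y^k=x^k+\alpha_k(x^k-x^{k-1}),\quad z^k\in\operatorname{Prox}_{\beta_k\varphi}\big(y^k-\beta_kT(y^k)\big),\quad x^{k+1}=(1-\rho_k)y^k+\rho_kz^k.\tag{1.1}$$

The bifunction $f$ satisfies their continuity, pseudomonotonicity and Lipschitz type assumptions, the last one with constant $\eta=L/2$, and their condition (C1) requires $\beta_k<1/(4\eta)$. Their remaining assumption on $f$, called (A4), asks that $\varphi+\langle T(x),\cdot\rangle$ be strongly quasiconvex, with a common modulus, for *every* $x$. This is much more than strong quasiconvexity of $\varphi$. For a nonconstant affine operator on $\mathbb R^n$, it forces $\varphi$ to be strongly convex (Remark 3).

Assumption (A4) also underlies the earlier method of Iusem and Lara [9] and the quantitative results of Després and Pischke [4, 5]. In [6], problem (MVI) is treated under a different hypothesis, prox-convexity. For the sum of a smooth strongly quasiconvex function and a convex one, the recent work [1] proposes methods aimed at critical points. We are not aware of earlier complexity bounds for solving (MVI) under strong quasiconvexity of $\varphi$ alone.

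Our main contribution is to show that, for fixed $n\ge7$ and proximal parameters bounded by $B\in[\varepsilon,+\infty]$, the optimal number of proximal steps is, up to a factor $\ln^2(1/\varepsilon)$, of order

$$\mathcal N(\varepsilon,B):=\frac1\varepsilon+\frac1{(1+B)\,\varepsilon^2}.$$

Here $T$ is known, a bound on the size of a solution is given, and accuracy is measured by the gap functions of Section 2. The lower bound (Theorem 9) uses an affine operator with an arbitrarily small Lipschitz constant. Thus, with the parameters allowed by (C1), no choice of inertia and relaxation, and no other use of the proximal steps, improves on $\varepsilon^{-2}$. Long steps, whose success in one experiment is reported in [7, Example 26], lower the exponent to $1$ but no further.

The matching upper bound (Theorem 15) is polynomial in $n$. In fixed dimension, $O(\varepsilon^{-2}\ln(1/\varepsilon))$ steps suffice even with one prescribed proximal parameter (Theorem 17). The exponent $2$ comes from the variational structure: when $T$ is a gradient, $O(1/\varepsilon)$ such steps suffice for the Minty type gap (Remark 18).

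The hard problems contain about $1/\varepsilon$ candidate solutions. All but one are refuted by a small dent in the graph of $\varphi$, and for bounded parameters each dent has about $1/\varepsilon$ possible positions. Hidden local perturbations are a classical device [14], as are nested searches in query complexity [18]. What is new is the realization of such a search by one strongly quasiconvex function and a monotone operator, in such a way that an exact, global proximal step inspects only a bounded number of positions. The upper bounds combine a scan of the values of $\varphi$, as in low rank nonconvex optimization [10], with centerpoint cuts (see [2]) and a refinement scheme in the spirit of [13].

Section 2 describes the model and collects auxiliary facts. The lower bound is proved in Section 3 and the upper bounds in Section 4.

## 2 Preliminaries and Basic Definitions

We write $\mathbb B(y,r)$ for the open Euclidean ball, $\mathbb S$ for the unit sphere of $\mathbb R^3$, and $d_+:=\max\{d,0\}$. A function $\varphi:\mathbb R^n\to\mathbb R$ is *strongly quasiconvex with modulus* $\gamma>0$ when

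$$\varphi(\lambda y+(1-\lambda)x)\le\max\{\varphi(x),\varphi(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2,\quad\forall x,y\in\mathbb R^n,\ \forall\lambda\in[0,1].$$

Finite-valued suprema preserve this property and the modulus. Such functions satisfy $\liminf_{\|x\|\to\infty}\varphi(x)/\|x\|^2>0$ (see [11, Theorem 1]). Hence, for continuous $\varphi$, each function $\varphi+\langle p,\cdot\rangle$ attains its minimum, and

$$\operatorname{Prox}_{\beta\varphi}(v):=\operatorname*{argmin}_{y\in\mathbb R^n}\Big\{\varphi(y)+\frac1{2\beta}\|y-v\|^2\Big\}$$

is nonempty and compact.

Given $\gamma,L,R>0$, let $\mathcal P_n(\gamma,L,R)$ be the class of pairs $(T,\varphi)$ on $\mathbb R^n$ such that

- (H1) $\varphi$ is continuous and strongly quasiconvex with modulus $\gamma$;
- (H2) $T$ is monotone and $L$-Lipschitz-continuous, and $\|T(0)\|\le R$;
- (H3) problem (MVI) has a solution $\bar x$ with $\|\bar x\|\le R$ and $|\varphi(\bar x)|\le R$.

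An *algorithm* knows $T$ and the parameters of the class, and learns about $\varphi$ through an oracle. In one *call*, it chooses $v\in\mathbb R^n$ and a real number $\beta\in\,]0,B]$, and receives a point $z\in\operatorname{Prox}_{\beta\varphi}(v)$ together with $\varphi(z)$ and $\varphi(v)$. For definiteness, $z$ is the lexicographically smallest proximal point. The upper bounds hold for every selection. Calls may be adaptive and randomized, and all other computations are free.

With $\varphi^{**}$ the supremum of the affine minorants of $\varphi$, define

$$G(x):=\sup_y\{\langle T(x),x-y\rangle+\varphi(x)-\varphi(y)\},\qquad W(x):=\sup_y\{\langle T(y),x-y\rangle+\varphi(x)-\varphi^{**}(y)\}.$$

So $G(x)\le\varepsilon$ means that $f(x,y)\ge-\varepsilon$ for all $y$. Replacing $\varphi(y)$ by $\varphi^{**}(y)$ does not change $G$. Therefore $0\le W\le G$, and $W=G$ when $T$ is affine with skew-symmetric linear part. If $W(x)=0$, then $\varphi(x)=\varphi^{**}(x)$, and Minty's lemma applied to $\varphi^{**}$ gives $G(x)=0$. Hence both functions vanish exactly at the solutions of (MVI).

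The first lemma is a limiting case of [11, Proposition 6].

**Lemma 1** *Assume (H1). If $z\in\operatorname{Prox}_{\beta\varphi}(v)$ and $\varphi(y)\le\varphi(z)$, then $\langle v-z,y-z\rangle\le-\frac{\beta\gamma}2\|y-z\|^2$.*

**Proof.** Compare $z$ with $z+\lambda(y-z)$ in the proximal problem, use (H1), divide by $\lambda$ and let $\lambda\downarrow0$. ■

**Lemma 2** *Let $(T,\varphi)\in\mathcal P_n(\gamma,L,R)$, $\Lambda\ge R+LR$ and $\|p\|\le\Lambda$, and let $y^*$ minimize $\varphi+\langle p,\cdot\rangle$. Put $R_1:=R+4\Lambda(1+\Lambda)/\gamma$. Then*

- *(a) $\frac\gamma8\|y-y^*\|^2\le t-\varphi(y^*)+\frac12\langle p,y-y^*\rangle$ whenever $\max\{\varphi(y),\varphi(y^*)\}\le t$;*
- *(b) $\|y^*\|\le R_1$ and $|\varphi(y^*)|\le R_1$;*
- *(c) $\varphi(y)\ge\varphi^{**}(y)\ge-R_1+\frac\gamma8(\|y\|-R_1)_+^2$ for all $y$.*

**Proof.** For (a), compare $y^*$ with $(y+y^*)/2$.

The point $\bar x$ minimizes $\varphi+\langle T(\bar x),\cdot\rangle$, and $\|T(\bar x)\|\le\Lambda$. Applying (a) to whichever of the two minimizers $y^*,\bar x$ has the larger value of $\varphi$ gives $\|y^*-\bar x\|\le4\Lambda/\gamma$. Their minimality also gives $|\varphi(y^*)-\varphi(\bar x)|\le\Lambda\|y^*-\bar x\|$, whence (b).

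Finally, (c) follows from (a) and (b) with $p=0$ and $t=\varphi(y)$, since its right-hand side is convex. ■

**Remark 3** Let $T(x)=Ax+b$ with $A\ne0$, and suppose that (A4) holds with modulus $\gamma$. If $A^\top(y-y')\ne0$, there is an $x$ for which $\varphi+\langle T(x),\cdot\rangle$ takes the same value at $y$ and $y'$. Its strong quasiconvexity inequality for this pair is then the strong convexity inequality for $\varphi$. Such pairs are dense, so $\varphi$ is strongly convex. This is the classical argument characterizing convexity through linear perturbations (see [3]). It shows that (A4) fails in [7, Example 26], where $T$ is the identity and $\varphi$ is not convex.

## 3 Lower Complexity Bounds

Let $n\ge7$ and write $x=(u,w,s,\xi)\in\mathbb R^3\times\mathbb R^3\times\mathbb R\times\mathbb R^{n-7}$. Subscripts $u,w,s$ indicate the corresponding blocks of other vectors. Fix $a:=1/2000$ and $\kappa\in\,]0,a]$, and set

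$$T(x):=(-\kappa w,\ \kappa u,\ -1,\ 0).$$

This operator is affine and $\kappa$-Lipschitz-continuous, with skew-symmetric linear part. In this section $C$ denotes constants depending only on $\kappa$. The number $h>0$ is sufficiently small in terms of $\kappa$, and $r:=\sqrt{8h/a}$.

### 3.1 A Family of Strongly Quasiconvex Functions

We use two properties of the Hilbert curve $H:[0,1]\to[0,1]^2$ (see [17, Chapter 2]). First, if $N$ is a power of $4$, then $H$ maps the $N$ intervals $[(i-1)/N,i/N]$ onto the $N$ closed dyadic squares of side $1/\sqrt N$. Second, $\|H(t)-H(t')\|^2\le20|t-t'|$. Extend $H$ to an even $2$-periodic function on $\mathbb R$, which preserves this inequality, and put

$$q(t):=\tfrac12H(t),\qquad\chi(t):=\min\{1,(t-2)_+\},\qquad\pi(t):=\Big(q(t),\ (1-\chi(t))\sqrt{1-\|q(t)\|^2}\Big)\in\mathbb R^3.$$

Then $\|\pi(t)\|\le1$. Moreover, $\pi(t)\in\mathbb S$ for $t\le2$, and $\pi(t)=(q(t),0)$ for $t\ge3$. As $q\mapsto\sqrt{1-\|q\|^2}$ is $1$-Lipschitz-continuous on $[0,1/2]^2$,

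$$\|\pi(t)-\pi(t')\|^2\le17|t-t'|.\tag{3.1}$$

Let $N$ be the largest power of $4$ not exceeding $\kappa^2/(16r^2)$. Thus $N\ge1/(Ch)$, and $N\ge16$ for small $h$. Choose $t_1,\dots,t_N\in[0,1]$ such that the points $H(t_i)$ are the centers of the dyadic squares of side $1/\sqrt N$. The vectors $p_i:=\pi(t_i)\in\mathbb S$ satisfy

$$\|p_i-p_l\|\ge\frac1{2\sqrt N}\ge\frac{2r}\kappa>2\sqrt h,\qquad i\ne l.\tag{3.2}$$

The candidate solutions are the points $x_i:=(0,p_i,t_i,0)$.

Let $m(t):=a\operatorname{dist}\big(t,\{t_1,\dots,t_N\}\cup[3,+\infty[\,\big)$. For $p\in\mathbb S$ and $t\in I:=[-20,20]$, define

$$g_p:=(\kappa p,0,1,0),\qquad\Gamma(p,t):=\big(2\kappa\chi(t)p,\ \pi(t),\ t-2\kappa^2\chi(t)-m(t),\ 0\big),$$

$$P_{p,t}(x):=\langle g_p,x\rangle-t+m(t)+a\|x-\Gamma(p,t)\|^2+a\big(1-\chi(t+1)\big)\big(1-\langle\pi(t),w\rangle\big)_+.$$

The last term vanishes for $t\ge2$. We have $\langle g_p,\Gamma(p,t)\rangle=t-m(t)$ and $P_{p,t}(\Gamma(p,t))=0$. Each $P_{p,t}$ is strongly convex with modulus $2a$.

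**Lemma 4** *Let $p,p'\in\mathbb S$, $t,t'\in I$ and $d\in\mathbb R^n$. If $d=0$ or $t'\ge3$, then*

$$P_{p,t}(\Gamma(p',t')+d)\le t'-t+\tfrac14|t'-t|+\langle g_{p'},d\rangle+2\|d\|^2.$$

**Proof.** Put $\Delta:=|t-t'|\le40$ and $J:=\kappa^2\chi(t')\|p-p'\|^2$. Since $m$ is $a$-Lipschitz-continuous,

$$\langle g_p,\Gamma(p',t')\rangle-t+m(t)\le t'-t-J+a\Delta.$$

The squared norms of the first three blocks of $\Gamma(p',t')-\Gamma(p,t)$ are at most $8J+\Delta$, $17\Delta$ and $4\Delta^2\le160\Delta$, respectively. Hence

$$a\|\Gamma(p',t')+d-\Gamma(p,t)\|^2\le16aJ+356a\Delta+2a\|d\|^2.$$

If $t<2$, then $\|\pi(t)\|=1$ and $1-\|\pi(t')\|^2\le2\chi(t')\le2\Delta$, so

$$1-\langle\pi(t),\pi(t')\rangle=\tfrac12\|\pi(t)-\pi(t')\|^2+\tfrac12\big(1-\|\pi(t')\|^2\big)\le10\Delta.$$

If, in addition, $d\ne0$, then $\Delta\ge1$ and $\|d\|\le\Delta+\|d\|^2$. In all cases, the last term of $P_{p,t}$ is therefore at most $11a\Delta+a\|d\|^2$.

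Finally, $\chi(t')=1$ when $d\ne0$, so $\langle g_p,d\rangle\le\langle g_{p'},d\rangle+J/4+\|d\|^2$. Add these estimates and use $368a\le1/4$. ■

The function $\sigma(\ell):=\min\{2\ell,\ell/2\}$ is increasing, with slopes $2$ and $1/2$, and

$$\sigma\big(\ell+\tfrac14|\ell|\big)\le\ell-\tfrac14|\ell|,\qquad\sigma(\ell)\le\ell-\tfrac12|\ell|.\tag{3.3}$$

Our unperturbed function is

$$\varphi_0(x):=\max\Big\{\|x\|^2-100,\ \max_{p\in\mathbb S,\,t\in I}\big[t+\sigma(P_{p,t}(x))\big]\Big\}.$$

**Lemma 5** *For every $p\in\mathbb S$, the following assertions hold.*

*(a) $\varphi_0\ge\langle g_p,\cdot\rangle$. More precisely, let $t:=\langle g_p,x\rangle$. If $\|x\|\ge12$, then $\varphi_0(x)\ge t+1$. Otherwise, $t\in I$ and*

$$2(\varphi_0(x)-t)\ge m(t)+a\|x-\Gamma(p,t)\|^2+a(1-\chi(t+1))(1-\langle\pi(t),w\rangle)_+.\tag{3.4}$$

*(b) $\varphi_0(\Gamma(p,t))=t$ for all $t\in[0,9]$.*

*(c) $\varphi_0(\Gamma(p,t)+d)\le t+4\|d\|^2$ whenever $t\in[6,7]$ and $\langle g_p,d\rangle=0$.*

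**Proof.** (a): If $\|x\|\ge12$, then $\|x\|^2-100\ge2\|x\|+1\ge t+1$. Otherwise $|t|\le13$, and the term with index $(p,t)$ gives (3.4).

(b), (c): By Lemma 4 and (3.3), the inner maximum is at most $t+4\|d\|^2$, with $d=0$ in case (b). For $d=0$, the index $(p,t)$ gives the value $t$. It remains to bound $\|x\|^2-100$. In (b), $\|\Gamma(p,t)\|^2\le83$. In (c), $\|\Gamma(p,t)+d\|^2\le\frac43\cdot51+4\|d\|^2$. ■

We now add the dents. Let $M\ge1$ be a power of $4$. For $1\le j\le M$, choose $\tau_j\in[6+\frac{j-1}M,6+\frac jM]$ such that $H(\tau_j)$ is the center of the square onto which $H$ maps this interval. A *slot* is a pair $(i,j)$ with $1\le i\le N$ and $1\le j\le M$, and $i$ is its *row*. Set

$$y_{ij}:=\Gamma(p_i,\tau_j)=(2\kappa p_i,\ \pi(\tau_j),\ \tau_j-2\kappa^2,\ 0),\qquad b_{ij}(x):=h\Big(1-\frac{\|x-y_{ij}\|^2}{r^2}\Big)_+^2,$$

$$U_{ij}:=\{x\in\mathbb B(y_{ij},r):\ |\langle g_{p_i},x-y_{ij}\rangle|\le9r^2\}.$$

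By (3.2), the balls $\mathbb B(y_{ij},r)$ from different rows are disjoint. A set $\Omega$ of slots is *admissible* if it contains at most one slot in each row. For such a set, define

$$\varphi_\Omega(x):=\max\Big\{\|x\|^2-100,\ \sup_{p\in\mathbb S,\,t\in I}\Big[t+\sigma\Big(P_{p,t}(x)-\sum_{(i,j)\in\Omega:\ |t-\tau_j|<2h}b_{ij}(x)\Big)\Big]\Big\}.$$

**Lemma 6** *Let $\Omega$ be admissible. Then*

- *(a) $\varphi_\Omega$ is locally Lipschitz-continuous and strongly quasiconvex with modulus $a/2$, and $\varphi_0-2h\le\varphi_\Omega\le\varphi_0$;*
- *(b) $\varphi_\Omega(x)=\varphi_{\{(i,j)\}}(x)$ if $x\in U_{ij}$ for some $(i,j)\in\Omega$, and $\varphi_\Omega(x)=\varphi_0(x)$ if there is no such slot;*
- *(c) $\varphi_\Omega(y_{ij})\le\tau_j-h/2$ for all $(i,j)\in\Omega$.*

**Proof.** (a): Each $b_{ij}$ has a Lipschitz-continuous gradient, and its Hessian is at most $(8h/r^2)\,\mathrm{Id}=a\,\mathrm{Id}$ almost everywhere. The balls involved are disjoint, so each argument of $\sigma$ is strongly convex with modulus $a$. Since the slopes of $\sigma$ are at least $1/2$, each term of the supremum is strongly quasiconvex with modulus $a/2$, and so is $\|x\|^2-100$. These terms are uniformly Lipschitz-continuous on bounded sets. The two inequalities follow from $0\le b_{ij}\le h$.

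(b): By disjointness, it suffices to show that $\varphi_{\{(i,j)\}}(x)<\varphi_0(x)$ implies $x\in U_{ij}$. In this situation $x\in\mathbb B(y_{ij},r)$, and $\varphi_0(x)=t+\sigma(P_{p,t}(x))$ for some index with $|t-\tau_j|<2h$. Put $\ell:=\langle g_{p_i},x-y_{ij}\rangle$. Lemmas 5(a) and 4 give

$$\tau_j+\ell\le\varphi_0(x)\le\tau_j+2h+\sigma\big(\ell+\tfrac52h+2r^2\big)\le\tau_j+\sigma(\ell)+7h+4r^2.$$

By (3.3), $|\ell|\le14h+8r^2\le9r^2$.

(c): By Lemma 4 and (3.3), $t+\sigma(P_{p,t}(y_{ij}))\le\tau_j-|t-\tau_j|/4$. This settles the terms with $|t-\tau_j|\ge2h$. The other terms are lowered by at least $b_{ij}(y_{ij})/2=h/2$. Finally, $\|y_{ij}\|^2<100$. ■

### 3.2 Exact and Approximate Solutions

Call a row *empty* if it contains no slot of $\Omega$. The next statement shows that an approximate solution reveals an empty row.

**Proposition 7** *There is a constant $C_0$, depending only on $\kappa$, such that the following holds for small $h$ and every admissible $\Omega$. The solutions of (MVI) for $(T,\varphi_\Omega)$ are exactly the points $x_i$ whose row $i$ is empty. Moreover, if $G(x)\le h/C_0$, then $\|w-p_i\|\le\sqrt h$ for some empty row $i$.*

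**Proof.** The points $x_i=\Gamma(p_i,t_i)$ lie outside all the balls, so $\varphi_\Omega(x_i)=t_i=\langle g_{p_i},x_i\rangle$. As $T(x_i)=-g_{p_i}$, the point $x_i$ is a solution if and only if $\varphi_\Omega\ge\langle g_{p_i},\cdot\rangle$.

Outside the balls belonging to $\Omega$, this inequality is Lemma 5(a). Let $x\in\mathbb B(y_{lj},r)$ with $l\ne i$, and put $\Delta:=\kappa\|p_l-p_i\|\ge2r$. Then

$$\varphi_\Omega(x)-\langle g_{p_i},x\rangle\ge\kappa\langle p_l-p_i,u\rangle-2h\ge\Delta^2-\Delta r-2h\ge0.\tag{3.5}$$

Hence $x_i$ is a solution when row $i$ is empty.

Conversely, let $G(x)\le\varepsilon$ with $0\le\varepsilon\le h$. For every $y$,

$$\varepsilon\ge-f(x,y)=(\varphi_\Omega(x)-s)-(\varphi_\Omega(y)-y_s)+\kappa\langle w,y_u\rangle-\kappa\langle u,y_w\rangle.\tag{3.6}$$

Choose $p\in\mathbb S$ with $\langle p,u\rangle=\|u\|$, and put $t:=\langle g_p,x\rangle=s+\kappa\|u\|$. Two of the vectors $p_l$ are at distance at least $1/4$, so their mean has norm at most $127/128$. Averaging (3.6) over the two corresponding points $y=x_l$ yields

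$$\varphi_\Omega(x)-t+\frac\kappa{128}\|u\|\le\varepsilon.$$

Since $\varphi_\Omega(x)-t\ge-2h$, we get $\|u\|\le Ch$. Thus $x$ lies outside all the balls, and $0\le\varphi_0(x)-t\le\varepsilon$.

Now (3.4) applies. It gives $\|x-\Gamma(p,t)\|\le C\sqrt\varepsilon$, and the first block shows that $\chi(t)<1/2$. It also gives $m(t)\le2\varepsilon$, so $|t-t_i|\le C\varepsilon$ for some $i$. In particular, $t\le3/2$. By (3.1) and (3.4),

$$\|\pi(t)-p_i\|\le C\sqrt\varepsilon,\qquad\|w-\pi(t)\|\le C\sqrt\varepsilon,\qquad1-\langle\pi(t),w\rangle\le C\varepsilon.$$

Therefore $\|w-p_i\|\le C\sqrt\varepsilon$. As $\pi(t)$ and $p_i$ are unit vectors,

$$1-\langle p_i,w\rangle=1-\langle\pi(t),w\rangle+\langle\pi(t)-p_i,w-\pi(t)\rangle+\tfrac12\|\pi(t)-p_i\|^2\le C\varepsilon.$$

Suppose that $(i,j)\in\Omega$ for some $j$. Take $y=y_{ij}$ in (3.6), and use Lemma 6(c) and $\varphi_\Omega(x)-s\ge\kappa\|u\|$. We obtain

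$$\varepsilon\ge\frac h2-2\kappa^2(1-\langle p_i,w\rangle)\ge\frac h2-C\varepsilon.$$

For $C_0$ large and $\varepsilon\le h/C_0$, this is impossible, and also $\|w-p_i\|\le\sqrt h$. So row $i$ is empty. When $\varepsilon=0$, the estimates above give $x=\Gamma(p,t_i)=x_i$. ■

### 3.3 Complexity Analysis

A proximal step is a global minimization, so it might conceivably test many slots at once. We show that it does not.

**Proposition 8** *Suppose that $(1+B)hM\le1$. For every $v\in\mathbb R^n$ and $\beta\in\,]0,B]$, there is a set $D(v,\beta)$ of at most $C$ slots, independent of $\Omega$, such that for every admissible $\Omega$*

- *(a) the answer of the oracle for $\varphi_\Omega$ is determined by $\Omega\cap D(v,\beta)$;*
- *(b) if $U_{ij}$ contains $v$ or a point of $\operatorname{Prox}_{\beta\varphi_\Omega}(v)$, then $(i,j)\in D(v,\beta)$.*

**Proof.** Let $F:=\varphi_0+\|\cdot-v\|^2/(2\beta)$ and $V:=\{x:F(x)\le\min F+2h\}$. Define $D(v,\beta)$ as the set of slots for which $U_{ij}$ meets $V\cup\{v\}$. By Lemma 6(a), $\operatorname{Prox}_{\beta\varphi_\Omega}(v)\subseteq V$. By Lemma 6(b), the restriction of $\varphi_\Omega$ to $V\cup\{v\}$ is determined by $\Omega\cap D(v,\beta)$. This proves (a) and (b), and it remains to count the slots.

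The points $q(\tau_j)\in\mathbb R^2$ are at mutual distances at least $1/(2\sqrt M)\ge\sqrt h/2$. Hence $v$ lies in at most $C$ sets $U_{ij}$.

Now let $x\in U_{ij}\cap V$. Write $y:=y_{ij}$, $g:=g_{p_i}$, $\hat\beta:=1+\beta$, and

$$\zeta:=v-\beta g-y=\zeta'+\theta g,\qquad\text{where }\langle\zeta',g\rangle=0.$$

Put $\psi(d):=\varphi_0(y+d)-\langle g,y+d\rangle$. From $F(x)\le F(y+d)+2h$ and $\varphi_0(x)\ge\langle g,x\rangle$, completing the squares gives

$$\|x-y-\zeta\|^2\le\|d-\zeta\|^2+2\beta\psi(d)+4\beta h.$$

Since $x\in U_{ij}$, it follows that

$$2\langle\zeta,d\rangle\le\|d\|^2+2\beta\psi(d)+E,\quad\forall d\in\mathbb R^n,\qquad E:=4\beta h+2r\|\zeta'\|+18r^2|\theta|.\tag{3.7}$$

Take first $d=\zeta'/(1+8\beta)$. Lemma 5(c) gives $\psi(d)\le4\|d\|^2$, whence $\|\zeta'\|^2\le8\hat\beta E$.

Take next $d=(0,0,\pm2,0)$. Then $y+d=\Gamma(p_i,\tau_j\pm2)$, so $\psi(d)=0$ by Lemma 5(b). Therefore

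$$|\zeta_s|\le1+E/4,\qquad|\theta|\le1+E/4+\|\zeta'\|.$$

Substituting these bounds in the definition of $E$ gives $E\le C\hat\beta h+C(\hat\beta hE)^{1/2}+E/2$ for small $h$. Using $\hat\beta h\le1/M$, we conclude that

$$E\le C\hat\beta h\le\frac CM,\qquad\|\zeta'\|\le C\hat\beta\sqrt h,\qquad|\zeta_s|\le C,\qquad|\theta|\le1+C\hat\beta\sqrt h.\tag{3.8}$$

To locate the row, observe that $v_u=\kappa(2+\beta+\theta)p_i+\zeta'_u$, and that $2+\beta+\theta\ge\hat\beta/2$ by (3.8). Hence $v_u\ne0$ and $\big\|p_i-v_u/\|v_u\|\big\|\le C\sqrt h$. By (3.2), at most $C$ indices $i$ have this property.

To locate $j$, let $k\in\{1,2\}$, and let $e_k$ be the $k$-th unit vector of $\mathbb R^2$. For either sign, the choice of $\tau_j$ provides $t\in[6,7]$ such that

$$|t-\tau_j|\le\frac1M,\qquad q(t)-q(\tau_j)=\pm\frac{e_k}{4\sqrt M}.$$

Take $d=\Gamma(p_i,t)-y$ in (3.7). Again $\psi(d)=0$, so (3.8) yields $|(\zeta_w)_k|/(2\sqrt M)\le C/M$. Since $(\zeta_w)_k=(v_w)_k-q_k(\tau_j)$, the point $q(\tau_j)$ lies within $C/\sqrt M$ of a point determined by $v$. At most $C$ indices $j$ have this property. ■

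We can now prove the first main result.

**Theorem 9** *For all $\gamma,L,R>0$, there are $c,\varepsilon_0>0$ such that the following holds for every $n\ge7$, $B\in\,]0,+\infty]$ and $\varepsilon\in\,]0,\varepsilon_0]$. Suppose that a possibly randomized algorithm makes at most $Q$ calls. Suppose also that it returns, with probability at least $1/2$, a point $x$ with $W(x)\le\varepsilon$ for every problem in $\mathcal P_n(\gamma,L,R)$ which has a unique solution and an affine operator with skew-symmetric linear part. Then*

$$Q\ge c\,\mathcal N(\varepsilon,B).$$

*The same holds with $G$ in place of $W$.*

**Proof.** Put $\nu:=2\gamma/a$ and $\kappa:=\min\{a,L/\nu\}$. For $\varrho>0$, replace a pair $(T,\varphi_\Omega)$ by $\big(\nu\varrho\,T(\cdot/\varrho),\ \nu\varrho^2\varphi_\Omega(\cdot/\varrho)\big)$. If $\Omega$ has an empty row and $\varrho$ is small in terms of $\gamma$ and $R$, the new pair belongs to $\mathcal P_n(\gamma,L,R)$. Gaps are multiplied by $\nu\varrho^2$ and proximal parameters by $1/\nu$. These changes affect only $c$ and $\varepsilon_0$, so we work with the unscaled pairs, for which $W=G$.

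Set $h:=C_0\varepsilon$. If $(1+B)h\le1$, let $M$ be the largest power of $4$ with $(1+B)hM\le1$. Otherwise, let $M:=1$. Choose $j_1,\dots,j_N$ independently and uniformly in $\{1,\dots,M\}$, and put

$$\Omega:=\{(i,j_i):1\le i\le N\},\qquad\Omega_i:=\Omega\setminus\{(i,j_i)\}.$$

By Proposition 7 and (3.2), each problem $(T,\varphi_{\Omega_i})$ has a unique solution, and no point has gap at most $\varepsilon$ for two of these problems.

Run the algorithm on $\varphi_\Omega$, stopping it after $Q$ calls. Say that row $i$ is *hit* if some queried point $v$ or some returned point $z$ lies in $U_{ij_i}$. Let $S$ be the number of rows that are hit.

We have $\varphi_{\Omega_i}\ge\varphi_\Omega$, with equality outside $U_{ij_i}$. A lexicographically smallest proximal point of $\varphi_\Omega$ lying outside $U_{ij_i}$ therefore remains one for $\varphi_{\Omega_i}$. So, if row $i$ is not hit, the runs on $\varphi_\Omega$ and $\varphi_{\Omega_i}$ with the same random seed coincide. The algorithm thus succeeds on at most $S+1$ of the $N$ problems, and

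$$\mathbb E\,S\ge\frac N2-1\ge\frac{7N}{16}.\tag{3.9}$$

As $S\le2Q$, we get $Q\ge7N/32\ge c/\varepsilon$. This proves the theorem when $(1+B)h>1$.

Let $(1+B)h\le1$. By Proposition 8, the run on $\varphi_\Omega$ can be simulated with at most $CQ$ adaptive questions of the form "is $j_i=j$?". Each row that is hit receives a positive answer.

At most $8CQ/M$ rows receive more than $M/8$ questions. Fix a row $i$, the seed, and all $j_l$ with $l\ne i$. Until the first positive answer in row $i$, the questions do not depend on $j_i$. The probability of a positive answer among the first $\lfloor M/8\rfloor$ questions in that row is therefore at most $1/8$. Hence

$$\mathbb E\,S\le\frac N8+\frac{8CQ}M.$$

Together with (3.9), this gives $Q\ge NM/C\ge c/((1+B)\varepsilon^2)$. Combining the two bounds completes the proof. ■

Each iteration of (1.1) is one call, so we obtain the following statement.

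**Corollary 10** *Let $n\ge7$ and $\gamma,L,R>0$, and let $\varepsilon$ be small. Consider (1.1) with any starting points and any parameters $\alpha_k,\rho_k,\beta_k$, possibly chosen from the previous answers of the oracle. In the worst case over $\mathcal P_n(\gamma,L,R)$, it needs at least $c/\varepsilon$ iterations to produce a point with gap at most $\varepsilon$. If $\beta_k\le1/(2L)$, as required by condition (C1) of [7] with $\eta=L/2$, it needs at least $c/\varepsilon^2$ iterations. Here $c>0$ depends only on $\gamma$, $L$ and $R$.*

**Remark 11** (i) The iteration may also stop at a point that is not a solution. By (3.5), $\varphi_\Omega-\langle g_{p_i},\cdot\rangle$ can be negative only in a ball of row $i$. There it is at least $-2h$, and the distance to $x_i$ exceeds $4$. So, for $\beta<4/h$, *every* candidate $x_i$ is a fixed point of the proximal step in (1.1).

(ii) By Proposition 7, the problem with no empty row has no point with gap at most $\varepsilon$. Distinguishing it from the solvable problems $(T,\varphi_{\Omega_i})$ with probability $3/4$ requires $\mathbb E\,S\ge N/2$. The bound of Theorem 9 therefore also holds for this decision problem.

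## 4 Matching Upper Bounds

Throughout this section, $(T,\varphi)\in\mathcal P_n(\gamma,L,R)$ and $\bar x$ is as in (H3). We use the centerpoint theorem [16]: the convex hull of any family of $m$ points of $\mathbb R^d$ contains a *centerpoint*, that is, a point such that each closed half-space containing it contains at least $m/(d+1)$ members of the family. Repeatedly deleting the members in such a half-space empties the family in at most $1+(d+1)\ln m$ rounds.

### 4.1 Variable Proximal Parameters

Let $\Lambda:=R+LR$, and let $R_1$ be as in Lemma 2. Here $C$ denotes constants depending only on $\gamma,L,R$. The number $\delta>0$ is small in terms of these parameters, and $\delta\le B$.

To *test* a point $v$ at level $t$, we compute $z\in\operatorname{Prox}_{\beta\varphi}(v)$ with $\beta=\delta^5$. The test is *passed* if $\|z-v\|\le\delta$ and $\varphi(z)\le t+\delta$. A failed test provides a cut.

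**Lemma 12** *Let $\|v\|\le R_1$, $\|y\|\le R_1$ and $\varphi(y)\le t\le R_1+1$. If $v$ fails the test at level $t$, then $\langle v-z,y'-v\rangle<0$ whenever $\|y'-y\|\le\delta^6$.*

**Proof.** Put $A:=\|v-z\|$ and $\Delta:=\|y-z\|$. It suffices to prove that $\langle v-z,y-v\rangle<-\delta^6A$. We consider two cases.

(i) Let $\varphi(z)>t+\delta$. By Lemma 1, $A>0$ and

$$\langle v-z,y-v\rangle\le-A^2-\frac{\beta\gamma}2\Delta^2\le-A\max\{A,\sqrt{2\beta\gamma}\,\Delta\}.$$

Minimality of $z$ gives $A+\Delta\ge\|y-v\|\ge\sqrt{2\beta\delta}=\sqrt2\,\delta^3$. So the maximum is at least $\min\{\delta^3/\sqrt2,\sqrt\gamma\,\delta^{11/2}\}$, which exceeds $\delta^6$.

(ii) Let $\varphi(z)\le t+\delta$ and $A>\delta$. On the segment $[z,y]$, we have $\varphi\le t+\delta\le\varphi(z)+C$, by Lemma 2(c). Thus $A^2\le\|z+\lambda(y-z)-v\|^2+C\beta$ for all $\lambda\in[0,1]$. The choice $\lambda=1$ gives $\Delta\le C$, and then $\lambda=\sqrt\beta$ gives $\langle v-z,y-z\rangle\le C\delta^{5/2}$. Hence

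$$\langle v-z,y-v\rangle\le C\delta^{5/2}-A^2\le-A^2/2<-\delta^6A.\qquad■$$

**Proposition 13** *Let $\|p\|\le\Lambda$ and $\omega:=\min\{1,(1+B)\delta\}$. With at most $Cn^2\omega^{-1}\ln(1/\delta)$ calls, one can find a point $y$, together with $\varphi(y)$, which minimizes $\varphi+\langle p,\cdot\rangle$ up to an error $C\delta$. Moreover, $\|y\|\le C$.*

**Proof.** For each $t\in\omega\mathbb Z\cap[-R_1,R_1+1]$, start from a $\delta^6$-net of the closed ball of radius $R_1$ about the origin, with at most $(3R_1/\delta^6)^n$ points. Test a centerpoint $v$ of the remaining points at level $t$. If the test fails, delete all $y'$ with $\langle v-z,y'-v\rangle\ge0$. If it is passed, record $z$ and delete all $y'$ with $\langle p,y'-v\rangle\ge0$. Repeat until no point remains. This takes at most $Cn^2\ln(1/\delta)$ calls per level.

Let $y^*$ minimize $\varphi+\langle p,\cdot\rangle$. By Lemma 2(b), one of the levels satisfies $\varphi(y^*)\le t<\varphi(y^*)+\omega$, and some net point is within $\delta^6$ of $y^*$. By Lemma 12, at that level this net point can only be deleted after a passed test. The point $z$ then recorded satisfies

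$$\varphi(z)\le t+\delta\le\varphi(y^*)+2\omega,\qquad\langle p,z-y^*\rangle\le2\Lambda\delta.$$

If $B\le1$, then $\omega\le2\delta$, and we return the best recorded point.

If $B>1$, put $\beta':=\min\{B,1/\delta\}$. For each recorded $z$, compute a point of $\operatorname{Prox}_{\beta'\varphi}(z-\beta'p)$, that is, a minimizer of $\varphi+\langle p,\cdot\rangle+\|\cdot-z\|^2/(2\beta')$, and return the best of these points. For the point $z$ above, Lemma 2(a) gives $\|z-y^*\|^2\le C\omega$. The error is therefore at most $C\omega/\beta'\le2C\delta$.

In both cases, $\|y\|\le C$ follows from Lemma 2(c). ■

---

**Algorithm 1** Level scanning with centerpoint cuts

**Step 0.** (Initialization). Let $X$ be a $\delta^6$-net of the closed ball of radius $R$ about the origin, with at most $(3R/\delta^6)^n$ points. For each $t\in\delta\mathbb Z\cap[-R,R+1]$ in turn, set $X_t:=X$ and repeat Steps 1–3 while $X_t\ne\emptyset$.

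**Step 1.** Take a centerpoint $(v,p,\mu)\in\mathbb R^{2n+1}$ of the points $(x,T(x),\langle T(x),x\rangle)$, $x\in X_t$.

**Step 2.** Test $v$ at level $t$, obtaining $z$. If the test fails, delete from $X_t$ all $x$ with $\langle v-z,x-v\rangle\ge0$, and skip Step 3.

**Step 3.** Apply Proposition 13 to $p$, obtaining $y$. If $\mu-\langle p,y\rangle+t-\varphi(y)\le2\delta$, then STOP and return $z$. Otherwise, delete from $X_t$ all $x$ with $\langle T(x),x-y\rangle+t-\varphi(y)>2\delta$.

---

The stopping rule is justified by the following statement.

**Lemma 14** *Let $(v,p,\mu)$ be a convex combination of points $(x,T(x),\langle T(x),x\rangle)$ with $\|x\|\le C$. Suppose that $\|z-v\|\le\delta$ and*

$$\mu-\langle p,y\rangle+\varphi(z)-\varphi(y)\le C\delta,\quad\forall y\in\mathbb R^n.\tag{4.1}$$

*Then $W(z)\le C'\delta$, where $C'$ depends only on $C,\gamma,L,R$. If $T$ is affine, then also $G(z)\le C'\delta$.*

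**Proof.** Taking $y=\bar x$ in (4.1) bounds $\varphi(z)$ from above. By monotonicity and Lemma 2(c), the expressions defining $W(z)$ and $G(z)$ are negative when $\|y\|$ exceeds a constant. So only bounded $y$ matter.

Inequality (4.1) provides an affine minorant of $\varphi$, so it remains true with $\varphi^{**}(y)$ in place of $\varphi(y)$. Averaging $\langle T(y),x-y\rangle\le\langle T(x),x-y\rangle$ gives $\langle T(y),v-y\rangle\le\mu-\langle p,y\rangle$. If $T$ is affine, then $x\mapsto\langle T(x),x-y\rangle$ is convex, so also $\langle T(v),v-y\rangle\le\mu-\langle p,y\rangle$. For bounded $y$, replacing $v$ by $z$ changes the left-hand sides of these two inequalities by at most a constant times $\delta$. ■

Our second main result follows.

**Theorem 15** *For all $\gamma,L,R>0$, there are $C,\varepsilon_0>0$ such that the following holds for every $n\ge1$, $\varepsilon\in\,]0,\varepsilon_0]$ and $B\in[\varepsilon,+\infty]$. On every problem in $\mathcal P_n(\gamma,L,R)$, Algorithm 1 with a suitable $\delta$ makes at most*

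$$C\,n^4\ln^2(1/\varepsilon)\,\mathcal N(\varepsilon,B)$$

*calls and returns a point $z$ with $W(z)\le\varepsilon$. If $T$ is affine, then also $G(z)\le\varepsilon$.*

**Proof.** Each deletion removes at least the points whose images in $\mathbb R^{2n+1}$ lie in a closed half-space containing the centerpoint. So there are at most $Cn^2\ln(1/\delta)$ rounds at each of the at most $C/\delta$ levels. Since $\|p\|\le\Lambda$, Proposition 13 bounds the total number of calls by $Cn^4\ln^2(1/\delta)/(\delta\omega)$.

Consider the level with $\varphi(\bar x)\le t<\varphi(\bar x)+\delta$, and a point $x\in X$ within $\delta^6$ of $\bar x$. By Lemma 12, Step 2 does not delete $x$. Neither does Step 3, because $\|y\|\le C$ and

$$\langle T(x),x-y\rangle+t-\varphi(y)\le-f(\bar x,y)+\delta+C\delta^6\le2\delta.$$

Hence the algorithm stops, at this level at the latest.

Whenever it stops, (4.1) holds, since $\varphi(z)\le t+\delta$ and $y$ minimizes $\varphi+\langle p,\cdot\rangle$ up to $C\delta$. Apply Lemma 14, and take for $\delta$ a small constant multiple of $\varepsilon$. ■

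### 4.2 A Single Proximal Parameter

Algorithm 1 uses very small proximal parameters and evaluates $T$ on a fine net. Both can be avoided if the constants may depend on the dimension. In this subsection $\beta>0$ is prescribed, all calls use this parameter, and $C$ depends on $n,\beta,\gamma,L,R$.

**Proposition 16** *For $\delta\in\,]0,1]$, using at most $C\delta^{-2}$ calls and evaluations of $T$, one can compute a set $Z$ of at most $C\delta^{-2}$ points, with the values of $T$ and $\varphi$ on it, such that $\|z\|+|\varphi(z)|\le C$ on $Z$ and some $\bar z\in Z$ satisfies*

$$\|\bar z-\bar x\|\le C\delta,\qquad f(\bar x,\bar z)\le C\delta^2,\qquad f(\bar z,y)\ge-C\delta(\delta+\|y-\bar z\|),\ \ \forall y\in\mathbb R^n.\tag{4.2}$$

**Proof.** Put $\delta_k:=2^{-k}R$. We construct finite sets $X_k$ in the closed ball of radius $R$ about the origin, such that $\operatorname{dist}(\bar x,X_k)\le\delta_k$. Start from $X_0:=\{0\}$. For each $x\in X_k$, compute $z_x\in\operatorname{Prox}_{\beta\varphi}(x-\beta T(x))$.

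If $\|x-\bar x\|\le\delta_k$, comparing $z_x$ with $\bar x$ in the proximal problem gives

$$f(\bar x,z_x)+\frac{\|z_x-x\|^2}{2\beta}\le\frac{\delta_k^2}{2\beta}+L\delta_k(\|z_x-x\|+\delta_k).$$

As $f(\bar x,z_x)\ge0$, we obtain $\|z_x-x\|\le(1+2\beta L)\delta_k$ and $f(\bar x,z_x)\le C\delta_k^2$. The identity

$$f(z,y)=f(\bar x,y)-f(\bar x,z)+\langle T(z)-T(\bar x),y-z\rangle$$

now shows that $z_x$ satisfies (4.2) with $\delta=\delta_k$. Hence, for a constant $C_1$ computable from the parameters, such a point $x$ satisfies

$$\|z_x-x\|\le C_1\delta_k,\quad|\varphi(z_x)|\le C_1,\quad f(z_x,z_{x'})\ge-C_1\delta_k(\delta_k+\|z_x-z_{x'}\|),\ \ \forall x'\in X_k.\tag{4.3}$$

Retain the points of $X_k$ that satisfy (4.3). Let $z=z_x$ and $z'=z_{x'}$ come from two retained points, with $\varphi(z')\le\varphi(z)$, and put $\Delta:=\|z-z'\|$. Monotonicity, Lemma 1 and (4.3) yield

$$\langle T(z'),z'-z\rangle\ge\langle T(z),z'-z\rangle\ge\frac\gamma2\Delta^2-C\delta_k\Delta.$$

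Therefore,

$$\varphi(z)-\varphi(z')=f(z',z)+\langle T(z'),z'-z\rangle\ge\frac\gamma2\Delta^2-C\delta_k(\delta_k+\Delta).$$

So $\varphi(z)-\varphi(z')\le\delta_k^2$ implies $\Delta\le C\delta_k$.

Divide $[-C_1,C_1]$ into intervals of length at most $\delta_k^2$. It follows that the $\delta_k$-neighborhood of the retained points, which contains $\bar x$, is covered by $C\delta_k^{-2}$ balls of radius $C\delta_k$. Its intersection with the ball of radius $R$ thus has a $\delta_{k+1}$-net $X_{k+1}$ with at most $C\delta_k^{-2}$ points, where $C$ is independent of $k$.

Stop at the first $k$ with $\delta_k\le\delta$, and let $Z$ consist of the points $z_x$ with $x$ retained. The total cost is a geometric sum. ■

**Theorem 17** *Let $n\ge1$, $\beta,\gamma,L,R>0$ and $\varepsilon\in\,]0,1/2]$. There is a deterministic algorithm that uses only the proximal parameter $\beta$ and, on every problem in $\mathcal P_n(\gamma,L,R)$, returns a point $z$ with $W(z)\le\varepsilon$ after at most $C\varepsilon^{-2}\ln(1/\varepsilon)$ calls and evaluations of $T$. If $T$ is affine, then also $G(z)\le\varepsilon$. The constant $C$ depends only on $n,\beta,\gamma,L,R$.*

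**Proof.** For bounded $p$, Lemma 2(b) shows that the pair formed by the constant operator $p$ and by $\varphi$ lies in $\mathcal P_n(\gamma,L,C)$. Apply Proposition 16 to this pair with accuracy $\sqrt\delta$, and take the best point of the resulting set. At cost $C/\delta$, this gives a bounded point that minimizes $\varphi+\langle p,\cdot\rangle$ up to $C\delta$.

Next, compute the set $Z$ of Proposition 16 for $(T,\varphi)$ with accuracy $\delta$. Run Algorithm 1 with the following changes.

- Start from the nonempty sets $X_t:=\{x\in Z:t-\delta<\varphi(x)\le t\}$, $t\in\delta\mathbb Z$. There are at most $C/\delta$ of them.
- Replace Step 2 by $z:=v$. Quasiconvexity ensures that $\varphi(v)\le t$.
- In Step 3, use the procedure of the first paragraph, and replace both occurrences of $2\delta$ by $C_2\delta$.

By (4.2), the point $\bar z$ is never deleted if $C_2$ is large enough, so the algorithm stops. At that moment (4.1) holds, and Lemma 14 applies. There are at most $C\delta^{-1}\ln(1/\delta)$ rounds, each of cost $C/\delta$. Take for $\delta$ a small constant multiple of $\varepsilon$. ■

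**Remark 18** Suppose that $T=\nabla g$ for a known convex function $g$. Apply Proposition 16 with $\delta=\sqrt\varepsilon$, and let $z$ minimize $g+\varphi$ on $Z$. By (4.2), $(g+\varphi)(z)\le(g+\varphi)(\bar x)+C\varepsilon$. We also have $\langle T(y),z-y\rangle\le g(z)-g(y)$, and $g+\varphi^{**}\ge(g+\varphi)(\bar x)$ because $\bar x$ solves (MVI). Hence $W(z)\le C\varepsilon$ after $O(1/\varepsilon)$ calls. For bounded proximal parameters and fixed $n\ge7$, monotone operators are therefore strictly harder than gradients.

## 5 Conclusions

In every fixed dimension $n\ge7$, solvable monotone mixed variational inequalities with a strongly quasiconvex function have proximal complexity $\varepsilon^{-1}+\varepsilon^{-2}/(1+B)$ for $B\ge\varepsilon$, up to logarithmic factors. This holds for the gap $W$, and for the gap $G$ when the operator is affine. Assumption (A4) of [7] can thus be replaced by strong quasiconvexity of $\varphi$ and solvability, at the price of a different algorithm. No relation between $\gamma$ and $L$ then restores a uniform linear rate.

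Three questions remain open: the optimal exponents for $n\le6$, the necessity of the logarithmic factors, and the optimal exponent for $G$ when $T$ is not affine.

## References

[1] M.M. ALVES, S.-M. GRAD, T. PINTA, On the hybrid proximal extragradient and Tseng's modified forward-backward-forward algorithms in set-constrained and composite strongly quasiconvex optimization, arXiv:2612.18525, (2026).

[2] A. BASU, T. OERTEL, Centerpoints: a link between optimization and convex geometry, *SIAM J. Optim.*, **27**, 866–889, (2017).

[3] J.-P. CROUZEIX, "Contributions à l'étude des fonctions quasiconvexes". Thèse d'État, Université de Clermont-Ferrand II, (1977).

[4] L.M. DESPRÉS, N. PISCHKE, On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces, arXiv:2606.27563, (2026).

[5] L.M. DESPRÉS, N. PISCHKE, A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds, arXiv:2607.19164, (2026).

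[6] S.-M. GRAD, F. LARA, Solving mixed variational inequalities beyond convexity, *J. Optim. Theory Appl.*, **190**, 565–580, (2021).

[7] S.-M. GRAD, F. LARA, R.T. MARCAVILLACA, Relaxed-inertial proximal point algorithms for nonconvex equilibrium problems with applications, *J. Optim. Theory Appl.*, **203**, 2233–2262, (2024). Numbering as in hal-04429671.

[8] A. IUSEM, F. LARA, Existence results for noncoercive mixed variational inequalities in finite dimensional spaces, *J. Optim. Theory Appl.*, **183**, 122–138, (2019).

[9] A. IUSEM, F. LARA, Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems, *J. Optim. Theory Appl.*, **193**, 443–461, (2022).

[10] H. KONNO, P.T. THACH, H. TUY, "Optimization on Low Rank Nonconvex Structures". Kluwer, (1997).

[11] F. LARA, On strongly quasiconvex functions: existence results and proximal point algorithms, *J. Optim. Theory Appl.*, **192**, 891–911, (2022). Numbering as quoted in [7].

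[12] R.D.C. MONTEIRO, B.F. SVAITER, Complexity of variants of Tseng's modified F-B splitting and Korpelevich's methods for hemivariational inequalities with applications to saddle-point and convex optimization problems, *SIAM J. Optim.*, **21**, 1688–1720, (2011).

[13] R. MUNOS, Optimistic optimization of a deterministic function without the knowledge of its smoothness, *Adv. Neural Inf. Process. Syst.*, **24**, (2011).

[14] A.S. NEMIROVSKY, D.B. YUDIN, "Problem Complexity and Method Efficiency in Optimization". Wiley, (1983).

[15] B.T. POLYAK, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, *Sov. Math. Dokl.*, **7**, 72–75, (1966).

[16] R. RADO, A theorem on general measure, *J. London Math. Soc.*, **21**, 291–300, (1946).

[17] H. SAGAN, "Space-Filling Curves". Springer, (1994).

[18] M. SAKS, A. WIGDERSON, Probabilistic Boolean decision trees and the complexity of evaluating game trees, *Proc. 27th IEEE FOCS*, 29–38, (1986).

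[19] P. TSENG, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38**, 431–446, (2000).
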